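# Covert Dependency in DAG Models with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evans (2021) showed that two variables in a hidden variable DAG model can be equal, with everything else independent, exactly when their vertices are densely connected. We ask what happens if the independence need only convince a polynomial-time statistician who knows all the structural equations. The answer is a weaker graphical relation, *covert connection*, which can be checked in polynomial time. It is necessary unconditionally. It is sufficient under the decisional Diffie–Hellman assumption when one vertex is an ancestor of the other, and for all pairs given subexponentially secure obfuscation and one-way permutations. Some assumption is unavoidable: dense connection remains the right criterion if and only if there is no constant-round key agreement protocol with random-looking messages.

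## 1 Introduction

A causal graph is refuted by finding a pattern of dependence that it cannot produce. One simple pattern has two variables equal and all the others independent. If the variables have many states, however, a graph may produce something that nobody can tell apart from this pattern.

**Example 1.1.** Take the graph with edges $v\leftrightarrow a\to w$ and $w\leftrightarrow b\to v$. This is Figure 2(b) of Evans (2021) without the edge $a\leftrightarrow b$. It implies that $X_v$ and $X_w$ are independent given $X_a,X_b$. So if they are equal and independent of $(X_a,X_b)$, they are constant.

Now let $\gamma$ generate a large group of prime order, let the hidden variables $H_1,H_2$ be uniform exponents, and put
$$X_a=\gamma^{H_1},\qquad X_b=\gamma^{H_2},\qquad X_v=X_b^{H_1},\qquad X_w=X_a^{H_2}.$$
This is the protocol of Diffie and Hellman (1976). We have $X_v=X_w$, and the decisional Diffie–Hellman assumption (DDH) says that no efficient test distinguishes $(X_a,X_b,X_v)$ from three independent uniform variables.

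Thus data generated by the graph appear to refute it, even to someone who knows the equations. We determine the graphs and pairs for which this can happen.

### 1.1 Previous Work and Contribution

Hidden variable models impose conditional independences, nested or 'Verma' constraints (Verma and Pearl, 1990; Richardson et al., 2023), and inequalities (see Sachs et al., 2026). Dense connection, introduced by Shpitser et al. (2018), describes the pairs that no nested constraint separates. The closest result to ours is that of Evans (2021), recalled as Theorem 2.1. All this work concerns exact properties of the observed law. Shah and Peters (2020) show that conditional independence is hard to test, but there the difficulty is that the mechanisms are unknown.

Theorem 6.4 is the computational counterpart of Evans' theorem, and Theorem 6.5 says exactly when the two differ. To our knowledge the question, the criterion and both theorems are new. The criterion cuts across the usual hierarchy of constraints: some conditional independences can be made to appear violated, while some pairs separated only by a nested constraint cannot be equated.

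The cryptographic techniques are borrowed. Key agreement with random-looking messages was studied by von Ahn and Hopper (2004), and Theorem 6.5 is in the spirit of the two-party dichotomy of Haitner et al. (2018). Proposition 6.2 uses universal re-encryption (Golle et al., 2004). Proposition 6.3 uses the puncturing method and encoding of Sahai and Waters (2014), and a hybrid argument of Canetti et al. (2015).

Sections 2 and 3 give definitions, and Section 4 introduces covert connection. Section 5 contains the combinatorial part of our construction, and Section 6 the main results. Sections 7 and 8 give an algorithm and examples, and Section 9 concludes.

## 2 Preliminaries

Let $\mathcal G$ be an acyclic directed mixed graph with vertex set $V$. We write pa, an and dis for parents, ancestors and districts (bidirected-connected components). These apply to sets by taking unions, and each vertex is its own ancestor. A subscript $S$ refers to the subgraph induced on $S$. A set $A\ni v$ is *rooted at* $v$ if $A=\mathrm{an}_A(v)$.

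The *sources* of a vertex are its own noise variable and one hidden variable for each bidirected edge at that vertex. Let $\mathrm{src}(S)$ be the set of sources of members of $S$. Two sets *touch* if they have a source in common; that is, if they intersect or are joined by a bidirected edge.

The *closure* $\langle B\rangle$ is the largest $S\supseteq B$ with $S=\mathrm{an}_S(B)=\mathrm{dis}_S(B)$. Distinct vertices $v,w$ are *densely connected* if $w\in\mathrm{pa}(\langle v\rangle)$, or $v\in\mathrm{pa}(\langle w\rangle)$, or $\langle\{v,w\}\rangle$ is bidirected-connected.

**Theorem 2.1** (Evans, 2021). *The model of $\mathcal G$ contains a law with $X_v=X_w$ non-constant and $(X_u)_{u\ne v}$ mutually independent if and only if $v$ and $w$ are densely connected.*

## 3 Computational Models

The graph is fixed, and a size parameter $n$ runs through an infinite set of integers. A quantity is *negligible* if it is $O(n^{-k})$ on this set for every $k$. In Propositions 6.2 and 6.3 the set can be all of $\mathbb N$.

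A *system* for $\mathcal G$ is a randomized algorithm that outputs a description $\pi$ in time polynomial in $n$. For each vertex $u$, the description gives a finite state space $\mathcal X_u$, a circuit that samples uniformly from it, and a circuit $f_u$. The sources $r_s$ are independent uniform bit strings, and
$$X_u=f_u(X_{\mathrm{pa}(u)},r_{\mathrm{src}(u)}).$$
We ignore exponentially small errors in uniform sampling.

A *test* is a randomized polynomial-time algorithm that is given $\pi$ and an observation. We write $X\approx X'$ if, for every test, the acceptance probabilities on $X$ and $X'$ differ negligibly. These probabilities include the choice of $\pi$.

**Definition 3.1.** A system *equates* $v$ and $w$ if $\mathcal X_v=\mathcal X_w$ has at least two elements and $X\approx Y$, where $Y$ is uniform on $\{y\in\prod_u\mathcal X_u:y_v=y_w\}$.

A test can simulate both laws, so polynomially many observations are no more useful than one. It matters that the test knows $\pi$. Otherwise a value could be relayed along any directed path under a secret relabelling.

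For $S\subseteq V$, let $X^S$ be the vector obtained by giving the vertices outside $S$ independent uniform values, and computing those in $S$ from their equations. To *rerun* a set of vertices in a given vector is to recompute those coordinates in topological order, using fresh sources.

### 3.1 Assumptions

For DDH we work in a public group of prime order at least $2^n$. A *sample of slope* $s$ is a pair $(\gamma,\gamma^s)$, with $\gamma$ a uniform non-identity element. Raising both entries to a uniform non-zero power *refreshes* it, giving a new sample of the same slope. DDH implies that polynomially many samples with one secret uniform slope are indistinguishable from independent uniform pairs (Naor and Reingold, 2004).

An *indistinguishability obfuscator* is a randomized polynomial-time map from circuits to equivalent circuits, under which any two equivalent circuits of equal size become indistinguishable (Barak et al., 2001). Jain et al. (2021) construct one from well-studied hardness assumptions.

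**Assumption O.** There exist an indistinguishability obfuscator, a one-way permutation and $\epsilon>0$ such that, for large security parameter $\lambda$, circuits of size $2^{\lambda^\epsilon}$ break neither with advantage above $2^{-\lambda^\epsilon}$.

We use two standard consequences (Goldreich, 2001; Boneh and Waters, 2013).

- There is an injective pseudorandom generator $g:\{0,1\}^n\to\{0,1\}^{2n}$.
- There are *puncturable* pseudorandom functions with any polynomial input and output lengths, secure in the same sense after decreasing $\epsilon$. A key can be punctured at any point chosen independently of it. The punctured key evaluates the function elsewhere, and given this key the value at the point is indistinguishable from uniform.

## 4 Covert Connection

Say that $u$ *reaches* $u'$ in $S$ if some path in $S$ leads from $u$ to $u'$, crossing directed edges forwards and bidirected edges either way. The *blocks* of $S$ are its classes of mutually reachable vertices. Distinct blocks of $S$ have disjoint sources.

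Let $[v]$ be the block of $\mathrm{an}(v)$ that contains $v$. It consists of everything that $v$ reaches in $\mathrm{an}(v)$, and it is rooted at $v$.

**Definition 4.1.** A *witness* for $v,w$ is a pair of sets $(A,B)$, rooted at $v$ and $w$ respectively, such that every block of $A$ touches $B$ and every block of $B$ touches $A$. Distinct vertices $v,w$ are *covertly connected* if $w\in\mathrm{pa}([v])$, or $v\in\mathrm{pa}([w])$, or they have a witness.

In Example 1.1, $(\{b,v\},\{a,w\})$ is a witness whose blocks are all singletons.

**Lemma 4.2.** *Densely connected vertices are covertly connected. If $w\in\mathrm{an}(v)$, then $v,w$ are covertly connected if and only if $w\in\mathrm{pa}([v])$.*

*Proof.* We have $\langle v\rangle\subseteq[v]$ and $\langle w\rangle\subseteq[w]$. If $S=\langle\{v,w\}\rangle$ is bidirected-connected, take $A=\mathrm{an}_S(v)$ and $B=\mathrm{an}_S(w)$. A block of one that did not touch the other would be a proper subset of $S$ with no bidirected edge to the rest of $S$. So $(A,B)$ is a witness.

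Now let $w\in\mathrm{an}(v)$. Acyclicity excludes $v\in\mathrm{pa}([w])$. If $(A,B)$ is a witness, then the block of $v$ in $A$ touches $B\subseteq\mathrm{an}(v)$, so $v$ reaches $w$ in $\mathrm{an}(v)$. Thus $w\in[v]\setminus\{v\}$, and $w$ has a child in $[v]$. ∎

## 5 Records and Summaries

In our general construction each vertex publishes an encryption of its inputs. The vertices $v$ and $w$ decrypt recursively, and then hash the sources common to the two sides. The difficulty is that a test can splice parts of the observation into runs of its own. Here we arrange that it learns nothing by doing so.

Let $A$ be rooted at $v$, and choose a child $t(u)\in A$ for each $u\in A\setminus\{v\}$. Each such $u$ has *labels*, which are the bit strings of some fixed length. A *record* for $u\in A$ assigns a $2n$-bit string to each source of $u$, and a label to each parent of $u$ in $A$. A *decoder* $D_u$ is a partial map from labels of $u$ to records for $u$.

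We *unpack* a record $z$ for $v$ by working backwards from $v$. If $t(u)$ has a record, then $u$ receives the label given for it in that record. If $D_u$ is defined at this label, then $u$ receives the resulting record. A block of $A$ is *sound* if:

- all its vertices have records;
- these records agree on any source they share; and
- for each edge $p\to u$ inside the block, the record of $u$ gives $p$ the label that $p$ received.

Now fix a string $\tau_s$ for each source and a label $y_u$ for each $u\neq v$. Let $m_u^*$ be the record for $u$ made up of these. Call a record *plain* if it gives no source $s$ the value $\tau_s$. Suppose that each $D_u$ returns only plain records and is undefined at $y_u$. Let $D_u^*$ extend $D_u$ by $y_u\mapsto m_u^*$.

**Lemma 5.1.** *Let $z$ be plain, and let $Z$ be the set of vertices $u$ that receive the label $y_u$ when $z$ is unpacked with $D^*$. Then $v\notin Z$, and $t(u)\in Z$ implies $u\in Z$. Moreover:*

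*(a) vertices outside $Z$ fare identically under $D$ and $D^*$, and their records are plain;*

*(b) under $D$, a vertex $u\in Z$ has no record; it has the label $y_u$ if $t(u)\notin Z$, and no label otherwise;*

*(c) a block that meets $Z$ is unsound under $D$, and is sound under $D^*$ if and only if it lies within $Z$.*

*Proof.* Under $D^*$ each $u\in Z$ has the record $m_u^*$, which gives each parent $p$ the label $y_p$. This proves the implication. Parts (a) and (b) follow by induction backwards from $v$.

For (c), unsoundness under $D$ follows from (b). A block within $Z$ is sound under $D^*$ because the starred records are consistent. If a block lies only partly in $Z$, then it contains an edge $p\to u$ or $p\leftrightarrow u$ with $p\notin Z$ and $u\in Z$. In the first case the record of $u$ contains $y_p$, which $p$ did not receive. In the second it gives the shared source $s$ the value $\tau_s$, while $p$ has a plain record or none. Either way the block is unsound. ∎

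### 5.1 Minimal Witnesses

Let $(A,B)$ be a witness with $|A|+|B|$ minimal, and put $C=\mathrm{src}(A)\cap\mathrm{src}(B)$. Make the definitions above separately on the two sides, with the same strings $\tau_s$.

The *summary* of a record for $v$ or $w$ says which blocks on its side are sound. For each sound block it lists the strings assigned to that block's sources in $C$. For each unsound block it lists the labels received by that block's vertices. If all blocks are sound, the summary is an assignment of strings to $C$, and we identify it with that assignment. Otherwise it also names its side.

Write $\phi(z)$ and $\phi^*(z)$ for the summaries under $D$ and $D^*$.

**Proposition 5.2.** *Let $z,z'$ be plain records, each for either $v$ or $w$. Then $\phi(z)=\phi(z')$ if and only if $\phi^*(z)=\phi^*(z')$. Also $\phi^*(z)\ne\tau_C$.*

*Proof.* We use Lemma 5.1 throughout. First consider a single side.

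The summary $\phi(z)$ shows the label $y_u$ exactly at those $u\in Z$ with $t(u)\notin Z$, so it determines $Z$. The summary $\phi^*(z)$ also determines $Z$. Indeed, every block has a source in $C$, so $Z$ consists of the sound blocks showing values $\tau_s$, together with the vertices showing labels $y_u$.

Given $Z$, both summaries carry the same further information: the entries for blocks disjoint from $Z$, and the labels of vertices outside $Z$ in the other blocks. This proves the equivalence on one side. The root's block is not within $Z$, so $\phi^*(z)\neq\tau_C$.

Now let $z$ be for $v$ and $z'$ for $w$, with associated sets $Z\subseteq A$ and $Z'\subseteq B$. If $\phi(z)=\phi(z')$, then all blocks are sound under $D$. Hence $Z=Z'=\emptyset$, and the starred summaries agree too.

If $\phi^*(z)=\phi^*(z')$, then all blocks are sound under $D^*$, so $Z$ and $Z'$ are unions of blocks. Comparing the positions that hold $\tau_s$ gives
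$$\mathrm{src}(Z)\cap C=\mathrm{src}(Z')\cap C.$$
The set $A\setminus Z$ is closed under $t$, so it is rooted at $v$. Its blocks are blocks of $A$. Each has a source in $C\setminus\mathrm{src}(Z)$, which by the display is a source of $B\setminus Z'$. The same holds with the sides exchanged, so $(A\setminus Z,B\setminus Z')$ is a witness. By minimality $Z=Z'=\emptyset$, and therefore $\phi(z)=\phi(z')$. ∎

## 6 Main Results

We begin with necessity, which uses no assumption.

**Proposition 6.1.** *If a system equates $v$ and $w$, then they are covertly connected.*

*Proof.* Equality can be tested, so $X_v=X_w$ except with negligible probability.

Suppose $w\in\mathrm{an}(v)$ but $w\notin\mathrm{pa}([v])$, so that also $w\notin[v]$. The set $\mathrm{an}(v)\setminus[v]$ has no parent in $[v]$ and shares no source with it. Rerunning $[v]$ therefore preserves the law of $X_{\mathrm{an}(v)}$, and almost always reproduces $X_w$ at $v$. It does so without reading coordinates $v$ or $w$. On $Y$ this succeeds with probability at most $1/2$, a contradiction. The case $v\in\mathrm{an}(w)$ is symmetric.

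Now suppose neither vertex is an ancestor of the other. Call a pair $(A,B)$, rooted at $v$ and $w$, *good* if:

1. each of $X^A$ and $X^B$ is indistinguishable from a uniform vector; and
2. $X^A_v=X^B_w$ except with negligible probability, when the two vectors use the same sources and independent uniform values.

The pair $(\mathrm{an}(v),\mathrm{an}(w))$ is good. Take a good pair with $|A|+|B|$ minimal. We show that it is a witness.

If not, we may assume that a block $Q$ of $A$ does not touch $B$. Resampling the sources of $Q$ leaves $X^B_w$ unchanged. By condition 2,

$(\ast)$ resampling the sources of $Q$ changes $X^A_v$ with negligible probability.

Let $T$ be the set of vertices of $A\setminus Q$ reached from $Q$ in $A$, and let $P=A\setminus(Q\cup T)$. The sets $P,Q,T$ are unions of blocks, so they have disjoint sources. No directed edge leads from a later one to an earlier one.

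If $v\in Q$, then $T=\emptyset$. By $(\ast)$, rerunning $Q$ then predicts coordinate $v$ of $X^A$ from other coordinates, contradicting condition 1. Hence $v\in T$.

Let $\widetilde X$ be $X^A$ with its $Q$-coordinates replaced by uniform values. By condition 1, $\widetilde X\approx X^A$. Rerunning $T$ preserves the law of $X^A$ and turns $\widetilde X$ into $X^{A\setminus Q}$. Thus $X^{A\setminus Q}$ is indistinguishable from uniform.

Next consider the following test. Make two copies of the observation, and rerun $Q$ in the second. Then rerun $T$ in both, using the same fresh sources, and accept if the two values at $v$ agree.

By $(\ast)$ this test almost always accepts $X^A$, and hence also $\widetilde X$. On $\widetilde X$, the two values have the joint law of $X^{A\setminus Q}_v$ and $X^A_v$, computed from the same sources and the same values outside $A$. It follows that $X^{A\setminus Q}_v=X^B_w$ except with negligible probability.

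Finally put $A'=\mathrm{an}_{A\setminus Q}(v)$. Passing from $X^{A\setminus Q}$ to $X^{A'}$ only replaces some coordinates other than $v$ by uniform values. So $(A',B)$ is a smaller good pair, a contradiction. ∎

When one vertex is an ancestor of the other, there is an explicit construction.

**Proposition 6.2.** *Assume DDH. If $w\in\mathrm{pa}([v])$, then some system equates $v$ and $w$.*

*Proof.* Let $c\in[v]$ be a child of $w$. If $c=v$, simply copy the value. Otherwise take a path, without repeated vertices, by which $v$ reaches $c$ in $\mathrm{an}(v)$. It begins with a bidirected edge.

Let the bidirected edges of the path be $e_1,\dots,e_k$, and let $e_j$ carry a uniform slope $s_j$. After $e_j$ the path has a directed segment, possibly a single vertex. This ends at a vertex $c_j$, which is an endpoint of $e_{j+1}$ if $j<k$ and is $c$ if $j=k$. Define the *message* of $c_j$ to be $s_{j+1}$ if $j<k$, and $X_w$ if $j=k$. In either case $c_j$ knows its message.

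Each variable other than $X_v$ consists of $n$ private random bits, together with the pairs that its vertex publishes under the following rules, for $j=1,\dots,k$.

- The first vertex of segment $j$ publishes a sample of slope $s_j$. Each later vertex of the segment publishes a refreshment of its predecessor's sample.
- For each bit of its message, $c_j$ publishes one more pair. This is a refreshment of its own sample if the bit is 0, and a sample with a new uniform slope if the bit is 1.
- These pairs are relayed along a fixed directed path from $c_j$ to $v$. Each interior vertex publishes refreshments of them.

The pairs encoding $X_w$ are published only by descendants of $c$, so the definition is not circular.

The vertex $v$ knows $s_1$. By testing slopes it reads $s_2,\dots,s_k$ in turn, and then $X_w$, which it outputs. An error requires a new slope to equal some $s_j$, and has negligible probability.

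It remains to show that $X_{V\setminus\{v\}}$ is indistinguishable from uniform. Its law can be generated by drawing each published pair as a fresh sample of the appropriate slope. Each new slope is used only to draw such samples, so by DDH we may replace these by uniform pairs, one slope at a time. The same is true of $s_1$. The pairs for $j=1$ are then uniform whatever the message, so $s_2$ is now used only to draw samples. Continuing through $s_k$ makes all the pairs independent and uniform. ∎

**Proposition 6.3.** *Under Assumption O, every covertly connected pair is equated by some system.*

*Proof.* First suppose that neither vertex is an ancestor of the other. Take a minimal witness $(A,B)$, as in Section 5.1.

*The system.* We describe side $A$; side $B$ is the same, with independent keys. An *input* of $u\in A$ is a pair $(r,x)$, consisting of $n$-bit values for its sources and labels for its parents in $A$. The record of this input is $(g(r),x)$, with $g$ applied to each source.

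For $u\neq v$ choose puncturable functions $F_u,F'_u$. The *encoder* of $u$ maps $(r,x)$ to the label $(\alpha,\beta)$, where
$$\alpha=F_u(g(r),x),\qquad \beta=F'_u(\alpha)\oplus(r,x),$$
and $\alpha$ is $n$ bits longer than a record. The decoder $D_u$ computes $(r,x)=F'_u(\alpha)\oplus\beta$. It returns $(g(r),x)$ if $F_u(g(r),x)=\alpha$, and is otherwise undefined.

Each vertex of $A\cup B$ other than $v,w$ outputs one label for each side that contains it. The vertices $v$ and $w$ each output $F_0(\phi(z))\in\{0,1\}^n$. Here $z$ is the record of that vertex's input, and $F_0$ is a puncturable function common to both sides. All other vertices output their own noise.

The description $\pi$ contains obfuscations of the encoders and of the two output circuits. These are first padded to the largest size used below. Summaries are written as $\ell$-bit strings, with $\ell$ polynomial in $n$. The obfuscator and the puncturable functions use $\lambda=\lceil(\ell+n)^{1/\epsilon}\rceil$.

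Let $r^*$ be the sources of the observation, let $y_u$ be its labels, and put $\tau_s=g(r^*_s)$. The record of the actual input of $u$ is then $m_u^*$. All blocks are sound, so $X_v=X_w=F_0(\tau_C)$. We keep this formula for these two coordinates while changing the experiment by indistinguishable steps.

*Step 1: the labels.* On each side take the non-root vertices in topological order. Write $y_u=(\alpha^*,\beta^*)$ and make four changes, always computing later labels from the current $y_u$.

(i) Let the encoder output $y_u$ directly on an input with record $m_u^*$. Let the decoder return $m_u^*$ directly on $y_u$, and fail whenever any other label yields that record. Puncture $F_u$ at $m_u^*$. Since $g$ is injective, only one input has record $m_u^*$, and only $y_u$ decodes to it. So no circuit changes its function, and obfuscation hides the change.

(ii) Replace $\alpha^*$ by a uniform string, recomputing $\beta^*$ from it. This is undetectable because $F_u$ is punctured. With probability at least $1-2^{-n}$, the new $\alpha^*$ is not a value of $F_u$.

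(iii) On that event the encoder never evaluates $F'_u$ at $\alpha^*$, and the decoder fails on every $(\alpha^*,\beta)$ with $\beta\neq\beta^*$. Make this failure explicit, and puncture $F'_u$ at $\alpha^*$. Again no function changes.

(iv) Replace $F'_u(\alpha^*)$, and hence $\beta^*$, by a uniform string.

*Step 2: the sources.* The labels are now independent and uniform, and $r^*$ enters the experiment only through $\tau$. Since $g$ is pseudorandom, we may replace the $\tau_s$ by independent uniform strings. Except with negligible probability, none lies in the image of $g$.

The record of every input is then plain. So the encoders compute their original functions, and we restore them. The original decoder $D_u$ returns only plain records and is undefined at $y_u$. The modified decoder is exactly its extension $D_u^*$. Thus the two output circuits compute $F_0\circ\phi^*$.

*Step 3: the outputs.* Condition on everything except $F_0$ and the obfuscation of the two output circuits. By Proposition 5.2 and Lemma A.1, we may replace these circuits by $F_0\circ\phi$, and the common value $F_0(\tau_C)$ by an independent uniform string.

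Now $\pi$ has its original law, and the observation is an independent copy of $Y$. Hence $X\approx Y$.

*The ancestral case.* By Lemma 4.2 and symmetry, it remains to treat a vertex $w$ with a child $c\in[v]$. Use the single side $A=[v]$, which is one block. If $w\notin A$, let $X_w$ be its own noise, and include this value in the input and record of $c$.

Let $v$ unpack the record of its input. If the block is sound, it outputs the entry for $w$ in the record of $c$, and otherwise a string of zeros. Then $X_v=X_w$. Apply Steps 1 and 2, keeping coordinate $v$ equal to coordinate $w$. By Lemma 5.1, either $Z=\emptyset$ and the two unpackings coincide, or the block is unsound in both. So the output circuit computes its original function, and can be restored. ∎

Together with Lemma 4.2, these three propositions prove our main theorem.

**Theorem 6.4.** *Under Assumption O, some system for $\mathcal G$ equates $v$ and $w$ if and only if they are covertly connected. If one is an ancestor of the other, the same holds under DDH alone. The 'only if' part holds unconditionally.*

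### 6.1 The Need for Cryptography

In a *pseudorandom key agreement*, two polynomial-time parties have independent private coins and a public, efficiently generated parameter. They exchange a constant number of messages, each from a finite set whose uniform law can be sampled efficiently. Each party then outputs a bit. We require that the bits agree except with negligible probability, and that the messages together with one of the bits are indistinguishable from uniform. As before, $n$ runs through some infinite set.

**Theorem 6.5.** *There is a graph with a system that equates two vertices which are not densely connected if and only if a pseudorandom key agreement exists.*

*Proof.* Given a protocol, take a vertex for each message, and final vertices $v,w$ for the two outputs. Each vertex has all earlier message vertices as parents. Join each party's vertices by a bidirected path, in time order.

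A party's first vertex draws its coins. Each message vertex publishes its message, and also the party's coins xor-ed with the source that it shares with the party's next vertex. That vertex can then recover the coins. The extra strings are uniform, and independent of each other and of the protocol. So the system equates $v$ and $w$. These are childless and lie in different districts, so they are not densely connected.

Conversely, suppose that no such protocol exists and that a system equates $v$ and $w$. We may assume $v\notin\mathrm{an}(w)$. Let $S\ni v$ be a minimal set with $X^S\approx Y$. Replacing coordinates other than $v,w$ by uniform values preserves the law of $Y$. Hence $S=\mathrm{an}_S(\{v,w\}\cap S)$, and we can order $S$ topologically with $v$ last.

Suppose that $Q=S\setminus\mathrm{dis}_S(v)$ is non-empty, with elements $u_1<\dots<u_k$. Let $W_j=X^{S\setminus\{u_{j+1},\dots,u_k\}}$. By minimality $W_0\not\approx W_k$. So there are $j$, $d$ and a test whose acceptance probability on $W_j$ exceeds that on $W_{j-1}$ by $n^{-d}$, for infinitely many of the $n$ considered.

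Give Alice the sources of $S\setminus Q$, and Bob those of $Q$; these are disjoint. In a *session*, Alice announces uniform values for $V\setminus S$. The parties then compute and announce, in order, the variables of $S$ before $u_j$. Finally Bob announces either the true value at $u_j$ (type 1) or a uniform value (type 0).

A transcript of type 1 is a margin of $X^S$ that omits $v$, so it is indistinguishable from uniform. The same follows for type 0. However, Alice can privately complete a session, using uniform values for the later vertices of $Q$. She obtains a sample of $W_j$ in type 1, and of $W_{j-1}$ in type 0.

Bob now draws a uniform bit $b$. The parties run two batches of $n^{2d+1}$ sessions in parallel, each session with its own independent $\pi$. The first batch has type $b$ and the second has type $1-b$. Alice recovers $b$ by comparing the test's acceptance frequencies in the two batches; her error is negligible by Hoeffding's inequality. For either value of $b$, replacing the sessions one at a time shows that the whole transcript is indistinguishable from uniform. This is a pseudorandom key agreement, a contradiction.

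Hence $S$ is bidirected-connected. If $w\in S$, then $S\subseteq\langle\{v,w\}\rangle$, and this closure is bidirected-connected. If $w\notin S$, then $S\subseteq\langle v\rangle$. In that case $X^S_v$ almost always equals the uniform input $X^S_w$, which forces $w\in\mathrm{pa}(S)$. Either way the pair is densely connected. ∎

## 7 An Algorithm for Covert Connection

The sets $[v]$ and $[w]$ are found in linear time by graph search. A witness is found as follows.

**Algorithm 1.** Start with $A=\mathrm{an}(v)$ and $B=\mathrm{an}(w)$. While some block of one set does not touch the other set:

1. if that block contains the root of its set, report that there is no witness;
2. otherwise delete it from its set, and keep only the ancestors of the root within what remains.

When no such block is left, return $(A,B)$.

**Proposition 7.1.** *Algorithm 1 finds a witness whenever one exists, in time $O(|V|(|V|+|E|))$, where $E$ is the edge set.*

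*Proof.* Let $(A^*,B^*)$ be a witness. Initially $A^*\subseteq A$ and $B^*\subseteq B$. Each block of $A^*$ touches $B$ and lies within a block of $A$. So a block of $A$ that does not touch $B$ is disjoint from $A^*$, and likewise on the other side. Hence the inclusions persist, and no root is removed. There are at most $2|V|$ iterations, each needing a linear-time computation of strong components. ∎

## 8 Examples

**Example 8.1.** In the Verma graph, $w\to a\to b\to v$ with $a\leftrightarrow v$, a nested constraint separates $v$ and $w$. However, $[v]=\{a,b,v\}$, so they are covertly connected. In Proposition 6.2, the vertex $a$ encrypts $X_w$, the vertex $b$ refreshes the ciphertext, and $v$ decrypts it.

**Example 8.2.** Insert a relay into each arm of Example 1.1:
$$v\leftrightarrow a\to a'\to w,\qquad w\leftrightarrow b\to b'\to v.$$
The block $\{a'\}$ of $B$ does not touch $A$, so Algorithm 1 reduces $B$ to $\{w\}$. Then $\{v\}$ does not touch $B$. Thus no system equates $v$ and $w$, whatever cryptography exists.

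Adding $a\leftrightarrow b$ does not alter this calculation. Yet it creates an inducing path, so no conditional independence separates $v$ and $w$.

Adding $a'\leftrightarrow b'$ instead leaves $v$ and $w$ conditionally independent given the other four variables. But now $(\{b,b',v\},\{a,a',w\})$ is a witness. So covert connection neither implies nor follows from the existence of an inducing path.

## 9 Discussion

Suppose that a pair is covertly but not densely connected. The law of $Y$ is then outside the model. Under our assumptions, no efficient goodness-of-fit test can reject it without also rejecting data that the model did generate, even if the test is told the equations. For a pair that is not covertly connected, the proof of Proposition 6.1 shows that a bounded number of reruns always tells the two laws apart.

Theorem 6.5 shows that going beyond dense connection needs key agreement, but Assumption O appears much stronger than that. Proposition 6.3 also relies on the coins used to generate $\pi$ being discarded, whereas Proposition 6.2 hides nothing in its equations. We do not know whether DDH suffices for every pair with a witness.

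## References

L. von Ahn and N. Hopper. Public-key steganography. *EUROCRYPT*, 2004.

B. Barak, O. Goldreich, R. Impagliazzo, S. Rudich, A. Sahai, S. Vadhan and K. Yang. On the (im)possibility of obfuscating programs. *CRYPTO*, 2001.

D. Boneh and B. Waters. Constrained pseudorandom functions and their applications. *ASIACRYPT*, 2013.

R. Canetti, H. Lin, S. Tessaro and V. Vaikuntanathan. Obfuscation of probabilistic circuits and applications. *TCC*, 2015.

W. Diffie and M. Hellman. New directions in cryptography. *IEEE Transactions on Information Theory*, 22, 1976.

R. J. Evans. Dependency in DAG models with hidden variables. *UAI*, 2021. arXiv:2106.07523.

O. Goldreich. *Foundations of Cryptography, Volume 1*. Cambridge University Press, 2001.

P. Golle, M. Jakobsson, A. Juels and P. Syverson. Universal re-encryption for mixnets. *CT-RSA*, 2004.

I. Haitner, K. Nissim, E. Omri, R. Shaltiel and J. Silbak. Computational two-party correlation: a dichotomy for key-agreement protocols. *FOCS*, 2018.

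A. Jain, H. Lin and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. *STOC*, 2021.

M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51, 2004.

T. S. Richardson, R. J. Evans, J. M. Robins and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51, 2023.

M. C. Sachs, E. E. Gabriel, R. J. Evans and A. Sjölander. Deriving complete constraints in hidden variable models. arXiv:2601.11242, 2026.

A. Sahai and B. Waters. How to use indistinguishability obfuscation: deniable encryption, and more. *STOC*, 2014.

R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48, 2020.

I. Shpitser, R. J. Evans and T. S. Richardson. Acyclic linear SEMs obey the nested Markov property. *UAI*, 2018.

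T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

## A Cryptographic Result

The following is an instance of the argument of Canetti et al. (2015).

**Lemma A.1.** *Grant Assumption O. Let $\phi,\phi^*$ be polynomial-size circuits with a common domain and $\ell$-bit outputs, such that $\phi(z)=\phi(z')$ if and only if $\phi^*(z)=\phi^*(z')$. Suppose that $\tau$ is not a value of $\phi^*$. Let $F$ be a puncturable function, and take $\lambda=\lceil(\ell+n)^{1/\epsilon}\rceil$.*

*Then an obfuscation of $F\circ\phi^*$ together with $F(\tau)$ is indistinguishable from an obfuscation of $F\circ\phi$ together with a uniform string, provided that the circuits are suitably padded. The same holds if the domain has two parts that are obfuscated separately.*

*Proof.* Let $F'$ have an independent key, and read $\ell$-bit strings as integers. For $0\le i\le2^\ell$ put
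$$P_i(z)=\begin{cases}F'(\phi(z))&\text{if }\phi(z)<i,\\ F(\phi^*(z))&\text{otherwise.}\end{cases}$$
We compare obfuscations of $P_i$ and $P_{i+1}$, each given with $F(\tau)$. If $i$ is not a value of $\phi$, the two circuits are equivalent. Otherwise there is $i^*\neq\tau$ such that $\phi(z)=i$ exactly when $\phi^*(z)=i^*$.

In that case puncture $F$ at $i^*$ and $F'$ at $i$, and hard-wire the output $F(i^*)$ on these inputs. This does not change the function. Replace the hard-wired value by a uniform string, and then by $F'(i)$. The result is equivalent to $P_{i+1}$. Throughout, $F(\tau)$ can be computed from the punctured key. When the domain has two parts, we make each change in both circuits.

Each $i$ costs advantage $O(2^{-\ell-n})$, so the total is $O(2^{-n})$. The first circuit is equivalent to $F\circ\phi^*$, and the last to $F'\circ\phi$. Once we pass to $F'\circ\phi$, the key of $F$ is used only in $F(\tau)$, which may then be replaced by a uniform string. ∎
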